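# Exact Computational Limits for Estimating Linear Personalized Diagnostic Rules from Multi-Reader Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized diagnostic rule uses a subject's covariates to choose between two modalities, and is often estimated from a study in which several readers rate each subject. We determine how accurately such a rule can be estimated in polynomial time, in the worst case over covariate distributions. We assume that some linear rule selects the better modality for every subject and that the number $N$ of readers is fixed. Our algorithms are unconditional; the matching lower bounds assume subexponential hardness of continuous learning with errors.

For any closed model of readings with finitely many values, the best attainable misassignment rate is an explicit convex-geometric quantity. Suppose that the design is paired and that readers are independent given the subject, each preferring the wrong modality with probability at most $\eta<1/2$. The rate is then $2/\{1+(2/\eta-3)^N\}$ for heterogeneous readers and $2/\{1+C_N(2/\eta-3)\}$ for interchangeable readers, both capped at $1/2$, where $C_N$ is the Chebyshev polynomial. When $\eta=1/2$, the best attainable excess risks are $1/(2N)$ and asymptotically $0.439/N^2$, whereas methods that use only the majority vote cannot beat a coin toss. In an unpaired design with binary readings, no number of readers helps unless the accuracies of the two modalities are guaranteed to differ by more than $1/3$.

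**Keywords:** Personalized screening; Multi-reader study; Weighted classification; Massart noise; Chebyshev polynomials

## 1. Introduction

The imaging modality that works best for one patient may not work best for another. Liu, Wang, Huang and Zeng [1] formulated the choice between two modalities as a weighted classification problem, in the spirit of outcome weighted learning [2]. They fitted linear and kernel rules under a paired design, where each subject receives both modalities, and under an unpaired design, where each subject receives one. Imaging studies commonly employ several readers [3], and for such studies they proposed averaging the hinge loss over readers. This leaves three questions open. How should readings be combined? How many readers are needed? Can extra readers make up for an unpaired design?

If computation were free, one reader would suffice. Minimizing the weighted classification error over all linear rules in $d$ covariates gives an excess risk of order $\sqrt{d/n}$ from $n$ subjects. That minimization is intractable when $d$ is large, which is why surrogate losses are used. A tractable method may then have an error that persists even with polynomially many subjects. We call the smallest such error the *floor* of the study design.

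For one reader, this is the problem of learning halfspaces with Massart noise [4], in which each label is wrong with an unknown, subject-specific probability of at most $\eta$. Diakonikolas, Gouleakis and Tzamos [5] attained classification error $\eta+\varepsilon$ in polynomial time, and their method was refined in [6, 7, 8]. Following [9], Nasser and Tiegel [10] proved that $\eta$ is optimal among statistical query algorithms. For unrestricted polynomial-time algorithms, Diakonikolas, Kane, Manurangsi and Ren [11] proved a lower bound of a constant multiple of $\eta$ under a lattice assumption. For several labels per subject, Awasthi et al. [12] gave efficient algorithms that request extra labels adaptively, and Cheng, Asi and Duchi [13] compared the statistical efficiency of raw labels and majority votes. These results do not give the floor for a fixed number of readers greater than one.

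The goal of this paper is to find the floor exactly. We show that it is governed by one feature of the design: the largest fraction of subjects who need one modality that can be mixed, undetectably, among subjects who need the other. This gives closed formulas for paired designs and a sharp transition for unpaired designs. The optimal way to combine readers is a polynomial in their readings that gives positive weight to disagreement. With $\eta=1/4$, three interchangeable readers bring the misassignment floor below 1%, while majority voting needs nineteen. The lower bounds cover all polynomial-time algorithms, under the hardness assumption stated in Section 3. For one reader they give the exact constant $\eta$, which to our knowledge was previously available only for statistical query algorithms.

## 2. Methods

### 2.1. Reading models and performance measure

Code modalities $A$ and $B$ as $+1$ and $-1$, and set $\operatorname{sign}(0)=1$. A rule $\mathcal T$, possibly randomized, maps covariates $X\in\mathbb R^d$ to $\{+1,-1\}$. Let $Z$ denote the readings recorded on a subject.

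A *reading model* consists of two nonempty sets of subject types, $\Theta_{+1}$ and $\Theta_{-1}$, and a distribution $P_\theta$ of $Z$ for each type $\theta$. Subjects with types in $\Theta_s$ are better served by modality $s$. Types are unobserved, and may reflect disease status or features of the individual image. We observe independent copies of $(X,Z)$ and require two conditions.

**(A.1)** $\|X\|\le1$ and $|\beta^TX|\ge\sigma$ almost surely, for an unknown unit vector $\beta$ and a known $\sigma>0$. We write $\mathcal T^*(X)=\operatorname{sign}(\beta^TX)$.

**(A.2)** $\theta\in\Theta_{\mathcal T^*(X)}$ almost surely, and $Z\sim P_\theta$ given $(X,\theta)$.

The joint distribution of $(X,\theta)$ is otherwise arbitrary. An intercept is included through a constant covariate. We allow $\sigma$ to be exponentially small. By Cramer's rule, this accommodates every linear rule on covariates recorded with polynomially many bits.

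Given a cost $\ell(\theta)\in[0,1]$, the loss of a rule is
$$L(\mathcal T)=E[\ell(\theta)I\{\mathcal T(X)\ne\mathcal T^*(X)\}].$$
The choice $\ell\equiv1$ gives the *misassignment rate*.

Fix the reading model and $\ell$. An estimator is *efficient* if fitting and evaluating its rule take time polynomial in $d$ and $\log(1/\sigma)$. This also bounds the number of subjects it uses. We count operations on real numbers at unit cost. The *floor* is the infimum of all $r$ such that some efficient estimator has $EL(\hat{\mathcal T})\le r$ for every $d$, every $\sigma$ and every population satisfying (A.1) and (A.2). The fitted rule need not be linear.

Our estimators use two bounded functions $\psi_{+1},\psi_{-1}$ of the readings. Write $m_s(\theta)=\int\psi_s\,dP_\theta$. We call these functions *scores of level $\rho$* if, for $s=\pm1$,
$$0\le m_s(\theta)\le\rho\quad(\theta\in\Theta_s),\qquad m_s(\theta)\le\min\{0,\rho-\ell(\theta)\}\quad(\theta\in\Theta_{-s}).\tag{1}$$
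Conditioning on $(X,\theta)$ shows that every rule then satisfies
$$L(\mathcal T)\le\rho-E\psi_{\mathcal T(X)}(Z).\tag{2}$$
It is therefore enough to find a rule whose mean score is nearly nonnegative. The score does not have to be maximized.

### 2.2. Estimation under a paired design

Let $D\in\{0,1\}$ be disease status, and let reader $k$ give ratings $Y_{Ak}$ and $Y_{Bk}$. As in [1], put $V_k=(2D-1)\operatorname{sign}(Y_{Ak}-Y_{Bk})$ and attach a weight $W_k$, scaled to lie in $[0,1]$ and set to zero for ties. The weight may involve $D$ and $|Y_{Ak}-Y_{Bk}|$. Define
$$R_k=W_kV_k,\qquad Z=(R_1,\dots,R_N),\qquad \mu_k=E(R_k\mid\theta).$$
For a known $\gamma\in[0,1)$ we consider two reading models.

**Model I (heterogeneous readers).** Given the type, $R_1,\dots,R_N$ are independent. The set $\Theta_s$ consists of all such distributions with $s\mu_k\ge\gamma$ for every $k$.

**Model II (interchangeable readers).** In addition, $\mu_1=\dots=\mu_N$.

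Model I suits a fixed panel whose members differ in skill. Model II suits readers drawn independently from a pool for each subject. When $R_k=\pm1$, each reader prefers the wrong modality with probability at most $\eta=(1-\gamma)/2$.

The reader-averaged risk of [1] is $\mathcal R(\mathcal T)=N^{-1}\sum_kE[W_kI\{V_k\ne\mathcal T(X)\}]$. Since $W_kI(V_k\ne s)=(W_k-sR_k)/2$, the *excess risk* $\mathcal R(\mathcal T)-\mathcal R(\mathcal T^*)$ is the loss $L(\mathcal T)$ with $\ell(\theta)=N^{-1}\sum_k|\mu_k|$.

Let $C_N(z)=\sum_jc_jz^j$ be the Chebyshev polynomial, defined by $C_N(\cos u)=\cos Nu$. For $s=\pm1$ put $S_k=(1+\gamma-2sR_k)/(1-\gamma)$ and
$$H_s=\prod_{k=1}^NS_k\quad\text{(Model I)},\qquad H_s=\sum_{j=0}^Nc_j\binom Nj^{-1}\sum_{J\subseteq\{1,\dots,N\},\,|J|=j}\ \prod_{k\in J}S_k\quad\text{(Model II)}.$$
We use the scores
$$\psi_s=\rho(1-H_s)/2,\tag{3}$$
with the constant $\rho\le 1$ given in Appendix C. They are bounded in absolute value by $\{12/(1-\gamma)\}^N$. Unbiased estimation of a Chebyshev polynomial, paired with a moment-matching lower bound, is a device we take from functional estimation [14].

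For example, take two readers, votes $R_k=\pm1$ and $\gamma=0$. The score of modality $s$ is proportional to $0$ if both readers prefer it, to $+1$ if they disagree, and to $-2$ if both prefer the other modality.

Given any scores bounded in absolute value by $K$, start from $w_1=0$ and make one pass through the data:
$$s_i=\operatorname{sign}(w_i^TX_i),\qquad w_{i+1}=w_i+\frac{\sigma}{K\sqrt n}\cdot\frac{s_i\psi_{s_i}(Z_i)X_i}{|w_i^TX_i|+\sigma}.\tag{4}$$
Return $\hat{\mathcal T}(x)=\operatorname{sign}(w_i^Tx)$ with $i$ uniform on $\{1,\dots,n\}$. The inverse-margin weighting comes from [6, 8]. Only inner products are used, so (4) can be run with a kernel. Appendix A gives a second algorithm for very small $\sigma$.

### 2.3. Estimation under an unpaired or general design

For a finitely supported distribution $\nu$ on types, write $P_\nu=\int P_\theta\,d\nu(\theta)$. A *masking of size* $t\in(0,1]$ consists of a sign $s$, distributions $\nu_0,\nu_1$ on $\Theta_s$ and a distribution $\nu'$ on $\Theta_{-s}$, all finitely supported, such that
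$$(1-t)P_{\nu_0}+tP_{\nu'}=P_{\nu_1}.\tag{5}$$
Thus a group in which a fraction $t$ needs modality $-s$ gives the same readings as a group in which everyone needs modality $s$. Mixing $\nu_1$ with $\nu_0$ produces maskings of all smaller sizes. Let $t^*$ be the supremum of the possible sizes, with $t^*=0$ if there is no masking.

Suppose that $Z$ takes finitely many values and that each family $\{P_\theta:\theta\in\Theta_s\}$ is closed. Its convex hull $\mathcal P_s$ is then compact. For $t^*<\rho<1$, the sets $\mathcal P_s$ and $(1-\rho)\mathcal P_s+\rho\mathcal P_{-s}$ are disjoint. Strict separation gives a function $\psi_s$ which, after subtracting a constant, satisfies
$$\min_{P\in\mathcal P_s}\int\psi_s\,dP=0,\qquad(1-\rho)\max_{P\in\mathcal P_s}\int\psi_s\,dP+\rho\max_{P\in\mathcal P_{-s}}\int\psi_s\,dP<0.$$
The second maximum is negative, and we rescale $\psi_s$ to make it $\rho-1$. The first maximum is then at most $\rho$. Hence these functions are scores of level $\rho$ for the misassignment rate. They depend only on the reading model and $\rho$, and the algorithms above apply unchanged.

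Our main example is the following unpaired design, with $0<\gamma<1$.

**Model III (unpaired).** A type is a pair $(p_A,p_B)\in[0,1]^2$, giving the probability that a reader diagnoses the subject correctly under each modality, and $\Theta_s=\{s(p_A-p_B)\ge\gamma\}$. A fair coin selects $M\in\{A,B\}$. We observe $M$ and $N$ conditionally independent Bernoulli$(p_M)$ indicators of a correct diagnosis.

If each reader instead saw both modalities, the differences of the two indicators would follow Model II.

## 3. Theoretical Properties

Our first theorem shows that the level of a pair of scores can be attained. It uses no hardness assumption.

**Theorem 1.** *Assume (A.1) and (A.2), and let $\psi_{\pm1}$ be scores of level $\rho$ with $|\psi_s|\le K$, where $K\ge1$.*

*(a) The rule from (4) satisfies $EL(\hat{\mathcal T})\le\rho+K/(\sigma\sqrt n)$.*

*(b) For every $\varepsilon\in(0,1)$, a randomized rule with $EL(\hat{\mathcal T})\le\rho+\varepsilon$ can be fitted and evaluated in time polynomial in $d$, $\log(1/\sigma)$, $K$ and $1/\varepsilon$.*

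A lower bound against all polynomial-time algorithms needs a hardness assumption. We use continuous learning with errors (CLWE) [15]. Draw a secret $u$ once, uniformly from the unit sphere of $\mathbb R^m$. A CLWE sample is a pair $(x,y)$ with
$$x\sim N(0,I_m),\qquad y=(2\sqrt m\,u^Tx+e)\bmod1,$$
where $e$ is independent centered normal noise with standard deviation $m^{-3}$. In a null sample, $y$ is uniform on $[0,1)$ and independent of $x$.

**(H)** For every randomized algorithm running in time $2^{O(m^{2/3})}$, the difference between its acceptance probabilities on independent CLWE samples and on independent null samples tends to zero as $m\to\infty$.

Worst-case lattice problems reduce to CLWE by a quantum reduction [15], and ordinary learning with errors reduces to it classically [16]. Subexponential assumptions of this kind also underlie [11, 17].

**Theorem 2.** *Assume (H). Suppose there is a masking (5) with $t<1$ whose reading distributions have finite support, and put*
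$$\rho_0=\min\Big\{(1-t)\int\ell\,d\nu_0,\ \ t\int\ell\,d\nu'\Big\}.$$
*For every $\varepsilon>0$, no estimator running in time polynomial in $d$ and $1/\sigma$ has $EL(\hat{\mathcal T})\le\rho_0-\varepsilon$ on all populations satisfying (A.1) and (A.2). This remains true if $\theta$ is required to be a function of $X$.*

The two bounds meet.

**Theorem 3.** *Assume (H). If $Z$ takes finitely many values and both families $\{P_\theta:\theta\in\Theta_s\}$ are closed, then the floor for the misassignment rate is $\min(t^*,1/2)$.*

For paired designs we obtain closed formulas, including for the excess risk. Put $z(b)=(1+\gamma+2b)/(1-\gamma)$.

**Theorem 4.** *Assume (H), and fix $N\ge1$ and $\gamma\in[0,1)$.*

*(a) The floors for the excess risk in Models I and II are, respectively,*
$$\max_{b\in[\gamma,1]^N}\frac{2N^{-1}\sum_kb_k}{1+\prod_kz(b_k)}\qquad\text{and}\qquad\max_{b\in[\gamma,1]}\frac{2b}{1+C_N(z(b))}.$$

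*(b) If $\gamma=1-2\eta>0$, the floors for the misassignment rate are, respectively,*
$$\min\Big\{\frac12,\ \frac2{1+(2/\eta-3)^N}\Big\}\qquad\text{and}\qquad\min\Big\{\frac12,\ \frac2{1+C_N(2/\eta-3)}\Big\}.$$

*(c) If $\gamma=0$, the first floor in (a) is $1/(2N)$. The second is $\{c+o(1)\}/N^2$ as $N\to\infty$, where $c=\max_{v\ge0}(v/\cosh v)^2=0.4392\ldots$.*

*The same values hold if the readings are restricted to votes $R_k=\pm1$.*

For $N=1$, part (a) gives $(1-\gamma)/2=\eta$. Excess risk is at most total risk, so the guarantee $\eta+\varepsilon$ of [5] is optimal under (H). The scores for the two losses differ only by a positive factor, so one procedure approaches both floors whenever the misassignment floor is below $1/2$.

Reducing the readings to a consensus loses much of their value. Let $\eta_N$ be the probability that the majority of $N$ independent votes is wrong, when each is wrong with probability $\eta$ and ties are broken by a fair coin.

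**Corollary 1.** *Assume (H) and Model I or II with $R_k=\pm1$, and suppose that only the majority vote is retained. If $\gamma>0$, the misassignment floor is $\min\{1/2,\eta_N/(1-\eta_N)\}$. If $\gamma=0$, the excess-risk floor is $1/2$ for every $N$.*

We now turn to the unpaired design.

**Theorem 5.** *Consider Model III. If $\gamma\le1/3$ and (H) holds, the misassignment floor is $1/2$ for every $N$. If $\gamma>1/3$, it is at most $4/\{1+C_N(2\gamma/(1-\gamma))\}$, which tends to zero geometrically in $N$.*

The paired floor tends to zero geometrically for every $\gamma>0$. Pairing is usually recommended because it reduces variance. For $\gamma\le1/3$, it also decides whether any efficient method can be guaranteed to beat a coin toss once enough readers are available.

Theorem 1 is proved in Appendix A, Theorem 2 in Appendix B, and the remaining results in Appendix C.

## 4. Numeric Studies

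Table 1 evaluates the formulas of Section 3. The entries are worst-case limits and involve no simulation.

**Table 1.** Floors under a paired design with votes $R_k=\pm1$, assuming (H).

| Loss | Data and model | $N=1$ | $N=2$ | $N=3$ | $N=5$ |
|---|---|---|---|---|---|
| Misassignment, $\eta=1/4$ | Majority vote | 0.333 | 0.333 | 0.185 | 0.115 |
| | All votes, Model I | 0.333 | 0.077 | 0.016 | 0.00064 |
| | All votes, Model II | 0.333 | 0.040 | 0.0041 | 0.000042 |
| Excess risk, $\eta=1/2$ | Majority vote | 0.5 | 0.5 | 0.5 | 0.5 |
| | All votes, Model I | 0.5 | 0.25 | 0.167 | 0.1 |
| | All votes, Model II | 0.5 | 0.125 | 0.052 | 0.018 |

A loss averaged over readers has the same expectation as the loss of one randomly chosen reader, so averaging cannot correct the bias of a surrogate. For example, let one covariate take the values $-1,1,100$, before rescaling, with probabilities $0.4,0.5,0.1$. All readers prefer $B$ at $-1$, all prefer $A$ at $1$, and they vote at random at $100$. This is Model II with $\gamma=0$.

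The constant function $f=1$ has hinge risk $0.9$. A linear function with $f(-1)=a\le0$ and slope $c$ has hinge risk at least
$$0.9-0.1a-c+0.1\max\{1,(1+a+101c)/2\}\ge0.99.$$
To check the inequality, bound the maximum below by $1$ if $c<0$, and by $0.8+0.1(1+a+101c)$ if $c\ge0$. The linear minimizer of the averaged hinge risk therefore has excess risk at least $0.4$ for every $N$. With two readers, (4) guarantees an expected excess risk of at most $1/8+O(n^{-1/2})$.

## 5. Discussion

Subjects and readers play different roles in estimating a personalized rule. More subjects reduce sampling error. The readers and the design determine what can be guaranteed in polynomial time, and Theorem 3 reduces this, for the misassignment rate, to a finite-dimensional calculation. That theorem also covers ordinal ratings and correlated readers, once the possible reading distributions are specified.

There are several limitations. The floors are worst-case quantities in growing dimension, so a particular population may be much easier, and the lower bounds depend on (H). Our bound on the scores is exponential in $N$, which makes the methods best suited to small panels. We have not treated designs that send selected subjects for additional readings, as in [12].

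Finally, (A.2) requires the linear rule to select the better modality for each subject, whether diseased or healthy. Theorem 4 would fail if the rule were only better on average given $X$. All readers could then reproduce one noisy subject-level vote, and the single-reader lower bound would apply for every $N$.

## Appendix A. Proof of Theorem 1

**Part (a).** Write (4) as $w_{i+1}=w_i+\lambda g_i$, where $\lambda=\sigma/(K\sqrt n)$ and $\|g_i\|\le K/\sigma$. Expanding $\|w_{i+1}-\beta\|^2$ and summing gives
$$\sum_{i=1}^ng_i^T(\beta-w_i)\le\frac1{2\lambda}+\frac{\lambda nK^2}{2\sigma^2}=\frac{K\sqrt n}\sigma.$$
Given $(w_i,X_i,\theta_i)$, the $i$th term has mean
$$m_{s_i}(\theta_i)\,\frac{s_i\beta^TX_i-|w_i^TX_i|}{|w_i^TX_i|+\sigma}.$$
If $s_i=\mathcal T^*(X_i)$, the first factor is nonnegative and the fraction is at least $-1$. Otherwise the first factor is nonpositive and the fraction is at most $-1$. In both cases the product is at least $-m_{s_i}(\theta_i)$. Thus $-n^{-1}\sum_iEm_{s_i}(\theta_i)\le K/(\sigma\sqrt n)$, and (2) gives the claim.

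**Part (b).** We assign part of the population in each round, as in [5]. Each round uses radial rescaling [7, 19] and a modified perceptron [18].

Give each subject an independent $\xi$, uniform on $[-\sigma/(2\sqrt d),\sigma/(2\sqrt d)]^d$, and put $X'=X+\xi$. Then $0<\|X'\|\le2$ and $\operatorname{sign}(\beta^TX')=\mathcal T^*(X)$. Every unit vector $v$ has a coordinate of size at least $d^{-1/2}$, so $v^TX'$ has density at most $d/\sigma$.

Let $\mathcal E$ be the event that a subject is still unassigned. It depends only on $X$ and the rule's randomization. Before each round, estimate $P(\mathcal E)$ within $\pi=\varepsilon/K$, and stop if the estimate is below $2\pi$. Thus $P(\mathcal E)\ge\pi$ during a round, and $P(\mathcal E)\le3\pi$ at the end.

The algorithm needs polynomially many means of bounded variables, each to inverse-polynomial accuracy. We estimate each from fresh subjects. By Hoeffding's inequality, polynomially many subjects make all estimates accurate with probability at least $1-\varepsilon$. We argue on this event, and abort with an arbitrary rule if an iteration bound below is exceeded.

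*Step 1: rescaling.* For a matrix $\mathsf A$ with positive determinant, put
$$U=\frac{\mathsf AX'}{\|\mathsf AX'\|},\qquad\Phi(\mathsf A)=E(\log\|\mathsf AX'\|\mid\mathcal E)-\frac1d\log\det\mathsf A.$$
Start from the identity, where $\Phi\le\log2$. Estimate $E(UU^T\mid\mathcal E)$ within $1/(16d)$ in operator norm.

If the smallest estimated eigenvalue is below $3/(16d)$, its unit eigenvector $v$ satisfies $E\{(v^TU)^2\mid\mathcal E\}\le1/(4d)$. Replace $\mathsf A$ by $(I+vv^T)\mathsf A$ and repeat. The replacement doubles the determinant and multiplies $\|\mathsf AX'\|^2$ by $1+3(v^TU)^2$. It therefore lowers $\Phi$ by at least $(\log2-3/8)/d>0.3/d$.

On the other hand, $\|\mathsf AX'\|\ge(\det\mathsf A)^{1/d}|v_1^TX'|$, where $v_1$ is a leading right singular vector. The density of $v_1^TX'$ given $\mathcal E$ is at most $d/(\sigma\pi)$, so $\Phi\ge\log\{\sigma\pi/(2d)\}-1$. The loop thus ends after polynomially many steps, and then
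$$E(|v^TU|\mid\mathcal E)\ge E\{(v^TU)^2\mid\mathcal E\}\ge\frac1{8d}\quad\text{for all unit }v.\tag{6}$$

*Step 2: finding a direction.* Let $\tilde\beta$ be the unit vector along $\mathsf A^{-T}\beta$, so that $\operatorname{sign}(\tilde\beta^TU)=\mathcal T^*(X)$. With $s=\operatorname{sign}(w^TU)$, define
$$g(w)=E\{s\psi_s(Z)U\mid\mathcal E\}.$$
By (1), $m_s(\theta)\,s\tilde\beta^TU\ge0$. Hence $\tilde\beta^Tg(w)\ge0$ for every $w$. Set
$$\kappa=\frac\varepsilon{8d},\qquad\lambda=\frac\kappa{16K^2\sqrt d},\qquad J=\Big\lceil\frac{4\sqrt d}{\lambda\kappa}\Big\rceil.$$
Run the following iteration from each of the $2d$ signed coordinate vectors, for at most $J$ updates. Compute an estimate $\hat g$ of $g(w)$ with error at most $\kappa/(16d)$. Stop if $w^T\hat g\ge-\kappa\|w\|/2$, and otherwise replace $w$ by $w+\lambda\hat g$.

One starting point has $\tilde\beta^Tw\ge d^{-1/2}$. Along its run, $\tilde\beta^Tw$ falls by at most $J\lambda\kappa/(16d)\le1/(2\sqrt d)$ in total, so $\|w\|\ge1/(2\sqrt d)$ throughout. Each update then changes $\|w\|^2$ by at most
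$$-\lambda\kappa\|w\|+4\lambda^2K^2\le-\lambda\kappa/(4\sqrt d).$$
Since $J$ updates would give $\|w\|^2\le0$, this run stops earlier. Take any run that stops at a nonzero $w$, and normalize $w$ to unit length. Then
$$E\{\psi_s(Z)|w^TU|\mid\mathcal E\}=w^Tg(w)\ge-\kappa.\tag{7}$$

*Step 3: assignment.* Give each unassigned subject modality $\operatorname{sign}(w^TU)$ with probability $|w^TU|$. By (6), this assigns at least a fraction $1/(8d)$ of those remaining. By (7), their mean score is at least $-8d\kappa=-\varepsilon$.

There are at most $1+8d\log(1/\pi)$ rounds. Give modality $+1$ to the subjects left at the end; they contribute at least $-3\pi K=-3\varepsilon$ to the mean score. By (2), the loss is at most $\rho+4\varepsilon$. Allowing for inaccurate estimates, the expected loss is at most $\rho+5\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

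We follow the plan of [11]: use rejection sampling to mix periodic patterns along the secret direction, remove those that fall near a boundary, and lift by monomials. The exact constant comes from making the two patterns nearly identical in the tails. The use of a small central shift was suggested by the construction in [10].

### B.1. Two indistinguishable covariate distributions

Put $\Gamma=2\sqrt m$ and $v=\Gamma u^Tx$. Constants implicit in $O(\cdot)$ may depend on $\delta$.

**Lemma.** *Fix $0<\delta<1/20$. For large $m$, there is a polynomial-time procedure that takes a sign $a$ and a supply of samples, and returns $x\in\mathbb R^m$. On null samples, its output is within $e^{-m/3}$ of $N(0,I_m)$ in total variation. On CLWE samples with secret $u$, its output is within $e^{-m/3}$ of a distribution $Q_a$ with density $q_a$. There are a monic polynomial $p$ of degree $O(\sqrt m)$, with all roots in $[-m,m]$, and an interval $\mathcal C$ such that:*

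1. *$p(v)>0$ almost surely under $Q_+$.*
2. *$q_-\le(1+4\delta)q_+$ on $\{p(v)>0\}$.*
3. *$Q_\pm(v\notin\mathcal C)\le\delta$ and $Q_-\{v\in\mathcal C,\ p(v)>0\}=0$.*
4. *Under both distributions, $v$ is almost surely at distance at least $m^{-5/2}$ from every root of $p$.*

**Proof.** Choose $c_0>0$ with $P\{|N(0,1)|>c_0\}<\delta$, and set
$$\omega=1/m,\quad r=2m^{-5/2},\quad i_0=\lceil c_0\Gamma\rceil,\quad i_1=\lceil5i_0/\delta\rceil,\quad h=2i_0\omega,\quad h_+=0,\quad h_-=h.$$
For an integer $i$, let $J_i$ be the closed interval with endpoints $i$ and $i(1+\omega)$.

Let $\Lambda_+=[1,1+\omega]$. Let $\Lambda_-$ consist of those $\lambda\in[1+\delta\omega,1+(1-\delta)\omega]$ for which $\lambda(i+h)$ is at distance at least $5r$ from both endpoints of $J_i$ whenever $1\le|i|\le i_1$. The last condition removes a set of length at most $80i_1r=O(m^{-2})$. Hence $|\Lambda_-|\ge(1-3\delta)\omega$ for large $m$.

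*The sampler.* In one trial, draw $\lambda$ uniformly from $\Lambda_a$ and take a fresh sample $(x_0,y)$. Reject unless $y$ is within $m^{-3}$ of $h_a$ modulo one. If it is, accept with probability
$$\lambda^{m-1}\exp\{-1-(\lambda^2-1)\|x_0\|^2/2\}\le1,$$
and return $x=\lambda x_0$. Make at most $m^5$ trials, returning $0$ if all fail.

Let $\phi_m$ be the standard normal density on $\mathbb R^m$. By a change of variables, the accepted output of one trial, given $\lambda$, has subprobability density
$$\exp(-1)\,\lambda^{-1}\phi_m(x)\,P(y\text{ is within }m^{-3}\text{ of }h_a\mid x_0=x/\lambda).\tag{8}$$
For null samples the last factor is $2m^{-3}$, so an accepted output is standard normal.

For CLWE samples, first condition each noise variable on $|e|\le m^{-5/2}$. This changes the output distribution by at most $2m^5e^{-m/2}$. Let $\zeta$ be the sum of $-e$ and an independent uniform variable on $[-m^{-3},m^{-3}]$, so that $|\zeta|\le r$. If $f_\zeta$ is its density, the last factor of (8) equals $2m^{-3}\sum_if_\zeta(v/\lambda-h_a-i)$. Averaging over $\lambda$, an accepted output has density
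$$q_a(x)=\frac{\phi_m(x)}{\mathcal Z_a}\sum_{i\in\mathbb Z}f_{a,i}(v),$$
where $f_{a,i}$ is the density of $\lambda(i+h_a+\zeta)$.

The normalizer is $\mathcal Z_a=E\sum_i\varphi\{\lambda(i+h_a+\zeta)\}$, where $\varphi$ is the $N(0,\Gamma^2)$ density. Comparing the sum with an integral gives $\mathcal Z_a\to1$. The same comparison shows that the terms with $|i|>i_0$ have total mass tending to $P\{|N(0,1)|>c_0\}<\delta$. Under either hypothesis a trial succeeds with probability of order $m^{-3}$, so all trials fail with probability $e^{-\Omega(m^2)}$. This proves the total variation claims.

*Location of the components.* For $|i|\le i_1$, both $f_{+,i}$ and $f_{-,i}$ are supported within $O(m^{-1/2})$ of $i$. For $|i|>i_1$, they are supported in $\{|v|\ge i_1+3/4\}$. Every $f_{+,i}$ is supported within $2r$ of $J_i$. A point $v=\lambda(i+h+\zeta)$ in the support of $f_{-,i}$ has the following properties.

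- If $|i|\le i_0$, it lies to the right of $J_i$, at distance at least $h-r-|i|\omega>3r$.
- If $1\le|i|\le i_1$, it is at distance at least $3r$ from both endpoints of $J_i$, by the definition of $\Lambda_-$.
- If $|i|>i_1$, it lies in $J_i$, at distance at least $3r$ from both endpoints. Indeed, $\lambda i$ lies in $J_i$ at distance at least $|i|\delta\omega\ge5h/2$ from them, and $|v-\lambda i|\le2h$.

Define
$$\mathcal N=\{v:|v|<i_1+1/2,\ \operatorname{dist}(v,J_i)>5r/2\text{ for all }|i|\le i_1\}.$$
This is a union of $2i_1+2$ open intervals with distinct endpoints. Let $p$ be the monic polynomial having these endpoints as simple roots, so that $p<0$ exactly on $\mathcal N$. Take $\mathcal C=[-i_0-1/2,i_0+1/2]$. Properties 1, 3 and 4 follow from the locations and tail masses above.

*The density ratio.* Let $v\notin\mathcal N$ be in the support of $f_{-,i}$. Then $i\ne0$, and $v$ lies in $J_i$ at distance at least $3r$ from its endpoints. Hence $v\in(i+\zeta)\Lambda_+$ whenever $|\zeta|\le r$. Given $\zeta$, the variable $\lambda(i+h_a+\zeta)$ is uniform on $(i+h_a+\zeta)\Lambda_a$. Therefore
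$$f_{+,i}(v)\ge\frac1{(|i|+r)\omega},\qquad f_{-,i}(v)\le\frac1{(|i|-h-r)(1-3\delta)\omega}.$$
It follows that $f_{-,i}\le\{1+o(1)\}(1-3\delta)^{-1}f_{+,i}$ off $\mathcal N$, uniformly in $i$. Summing over $i$, and using $\mathcal Z_\pm\to1$ and $(1-3\delta)^{-1}<1+4\delta$, gives property 2. ∎

### B.2. The reduction

By symmetry, take $s=+1$ in (5). Suppose that an estimator has the guarantee excluded by the theorem. Necessarily $0<\varepsilon\le\rho_0$. For a small $\delta$, define $t_\delta$ by
$$\frac{t_\delta}{1-t_\delta}=\frac t{(1+4\delta)(1-t)}.$$
Generate a subject as follows. Draw $a=-1$ with probability $t_\delta$, and $a=+1$ otherwise. Obtain $x$ from the lemma. Independently of $x$ given $a$, draw $Z$ from $P_{\nu_0}$ if $a=+1$ and from $P_{\nu'}$ if $a=-1$.

*The data satisfy (A.2).* Suppose that $x\sim Q_a$ exactly, and put $\tau(x)=P(a=-1\mid x)$. Where $p(v)<0$, property 1 gives $\tau=1$, so $Z\sim P_{\nu'}$ given $x$. Where $p(v)>0$, property 2 gives $\tau\le t$. There, by (5), the distribution of $Z$ given $x$ is
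$$(1-\tau)P_{\nu_0}+\tau P_{\nu'}=(1-\tau/t)P_{\nu_0}+(\tau/t)P_{\nu_1}.$$
Thus $(x,Z)$ has the same distribution as in a population whose types are drawn from $\nu'$ where $p(v)<0$, and from $(1-\tau/t)\nu_0+(\tau/t)\nu_1$ where $p(v)>0$. This population satisfies (A.2) with $\mathcal T^*=\operatorname{sign}p(v)$.

*The data satisfy (A.1).* Condition the population on $\|x\|\le m$. Since $q_a\le O(m^3)\phi_m$ by (8), this removes mass $e^{-\Omega(m^2)}$. Let $k=\deg p$. Let $X$ list all monomials in $x$ of degree at most $k$, divided by $(m+1)^{2k}$ and padded with zeros to dimension $d=m^{6k}$. Then $\|X\|\le1$.

The coefficients of $x\mapsto p(\Gamma u^Tx)$ have $\ell_1$ norm at most $(3m)^k$, and $|p(v)|\ge m^{-5k/2}$ by property 4. Hence (A.1) holds with $\sigma=1/d$ for large $m$.

The estimator therefore runs in time $d^{O(1)}=m^{O(\sqrt m)}$. Over that many subjects, the total variation errors from the sampler and the conditioning add up to $o(1)$.

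*The distinguisher.* By properties 1 and 3, $\tau\in\{0,1\}$ when $v\in\mathcal C$. So, uniformly over rules,
$$L(\mathcal T)\ge\rho_\delta\{Q_+(\mathcal T=-1)+Q_-(\mathcal T=+1)-2\delta\}-o(1),$$
where $\rho_\delta=\min\{(1-t_\delta)\int\ell\,d\nu_0,\ t_\delta\int\ell\,d\nu'\}$. As $\delta\to0$, we have $\rho_\delta\to\rho_0\le1$. For a sufficiently small fixed $\delta$ and all large $m$, the assumed guarantee gives
$$E\{Q_+(\hat{\mathcal T}=-1)+Q_-(\hat{\mathcal T}=+1)\}\le1-\varepsilon/2.$$

Train the estimator on generated subjects, cutting off fitting and evaluation at their time bounds. Draw a new sign $a$ uniformly, generate its covariates $X$, and accept if $\hat{\mathcal T}(X)=a$. On CLWE samples, the acceptance probability is at least $1/2+\varepsilon/4-o(1)$ for every secret. On null samples it is $1/2+o(1)$, because the distribution of the new covariates is then the same for both signs up to $o(1)$. The running time is $2^{o(m^{2/3})}$, which contradicts (H).

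*Types determined by the covariates.* In the population above, write $\theta=F(x,\xi)$ with $\xi$ an independent uniform variable. Since $x$ has a density, its range can be partitioned into finitely many cells, each of probability at most an arbitrary $\alpha>0$. Draw one independent value of $\xi$ for each cell and use it for all subjects in that cell.

Every outcome of this draw gives a valid population in which $\theta$ is a function of $x$, and hence of $X$. Averaged over the draw, the types and data of $n$ training subjects and one test subject have their original joint distribution unless two share a cell. That event has probability at most $(n+1)^2\alpha$. Letting $\alpha\to0$ shows that a guarantee for all such populations implies the same guarantee for the original one, which we have ruled out. ∎

## Appendix C. Proofs of Theorems 3–5 and Corollary 1

**Theorem 3.** A coin toss has misassignment rate $1/2$. If $t^*<1$, Section 2.3 and Theorem 1(b) show that the floor is at most $t^*$. Conversely, there is a masking of every positive size $t<\min(t^*,1/2)$. For it, Theorem 2 with $\ell\equiv1$ gives the lower bound $t$. ∎

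**Theorem 4.** In Model I, let $b$ range over $[\gamma,1]^N$ and put $G(b)=\prod_kz(b_k)$. In Model II, let $b$ range over $[\gamma,1]$ and put $G(b)=C_N(z(b))$. In both cases $G\ge1$ and $G$ is increasing. Write $\ell(b)$ for the cost of a type with absolute means $b$. It is the average of $b$ for the excess risk, and $1$ for the misassignment rate. Set
$$\rho=\max_b\frac{2\ell(b)}{1+G(b)}.$$
For the misassignment rate the maximum is attained when all means equal $\gamma$, and $z(\gamma)=2/\eta-3$.

*Upper bounds.* By conditional independence, $E(H_s\mid\theta)$ equals $\prod_kE(S_k\mid\theta)$ in Model I and $C_N\{E(S_1\mid\theta)\}$ in Model II.

If $\theta\in\Theta_s$, each $E(S_k\mid\theta)$ lies in $[-1,1]$. So does $E(H_s\mid\theta)$, and the scores (3) satisfy $0\le m_s(\theta)\le\rho$. If $\theta\in\Theta_{-s}$ has absolute means $b$, then $E(H_s\mid\theta)=G(b)$, and
$$m_s(\theta)=\rho-\rho\{1+G(b)\}/2\le\min\{0,\rho-\ell(b)\}.$$
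Thus (1) holds. Theorem 1(b) and the coin toss give the upper bounds in (a) and (b).

*Lower bounds.* Use votes $R_k=\pm1$, and let $b$ attain the maximum. Then $G=G(b)>1$, because either $\gamma>0$, or the loss is the excess risk and $b\ne0$. Let $P'$ be the distribution of the votes when their means are $-b$.

In Model II, index the vote distribution by $z=(1+\gamma-2\mu)/(1-\gamma)$ and call it $P^{(z)}$. Its probabilities are polynomials in $z$ of degree at most $N$. The types in $\Theta_{+1}$ correspond to $z\in[-1,1]$, and $P'=P^{(z(b))}$. Lagrange interpolation at $z_j=\cos(j\pi/N)$, $j=0,\dots,N$, gives
$$P'=\sum_j\alpha_jP^{(z_j)},\qquad\sum_j\alpha_j=1.$$
Since $z(b)>1$, the coefficient $\alpha_j$ has sign $(-1)^j=C_N(z_j)$. Interpolating $C_N$ itself therefore gives $\sum_j|\alpha_j|=G$.

In Model I, apply this formula with $N=1$ to each reader and take the product. This again writes $P'$ as a signed combination of distributions from $\Theta_{+1}$, with coefficients of sum $1$ and absolute sum $G$.

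In either model the positive coefficients total $(G+1)/2$ and the negative ones total $-(G-1)/2$. Normalize the two parts to distributions $\nu_1$ and $\nu_0$. Then
$$\frac{G-1}{G+1}P_{\nu_0}+\frac2{G+1}P'=P_{\nu_1},$$
which is a masking of size $t=2/(1+G)$.

For the excess risk, taking the mean vote on both sides gives
$$(1-t)\int\ell\,d\nu_0-t\ell(b)=\int\ell\,d\nu_1\ge0.$$
So Theorem 2 applies with $\rho_0=t\ell(b)=\rho$. For the misassignment rate, reduce the size to $\min(t,1/2)$ and apply Theorem 2.

*Part (c).* Let $\gamma=0$. The function $1+\prod_k(1+2b_k)-4\sum_kb_k$ is affine in each coordinate, so its minimum over $[0,1]^N$ is attained at a vertex. At a vertex with $j$ ones it equals $1+3^j-4j$, which is nonnegative and vanishes at $j=1$. Hence the first floor is $1/(2N)$.

For the second, substitute $b=\sinh^2(v/N)$. Then $1+C_N(1+2b)=2\cosh^2v$, and
$$N^2\rho=\max_{0\le v\le N\operatorname{arsinh}1}\frac{N^2\sinh^2(v/N)}{\cosh^2v}.$$
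The ratio converges to $(v/\cosh v)^2$ uniformly on compact sets, and is at most $4(v/\cosh v)^2$ on the stated range. The maxima therefore converge to $c$. ∎

**Corollary 1.** The error probability of the majority vote is continuous and increasing in each reader's error probability, so it ranges over $[0,\eta_N]$. A masking of size $t$ therefore exists exactly when $t(1-\eta_N)\le\eta_N$. Theorem 3 gives the first claim.

If $\gamma=0$, let $\nu_0$, $\nu'$ and $\nu_1$ be the types in which all readers have mean $1$, $-1$ and $0$, respectively. For the majority vote, these form a masking of size $1/2$ with $\rho_0=1/2$. Theorem 2 gives the lower bound, and a coin toss attains it. ∎

**Theorem 5.** In Model III, $P_\nu$ depends only on the marginal distributions of $p_A$ and $p_B$ under $\nu$.

Suppose that $\gamma\le1/3$. Let $\nu_0$ be concentrated at $(1,0)$ and $\nu'$ at $(1/3,2/3)$, and let $\nu_1$ be uniform on $\{(1,2/3),(1/3,0)\}$. Then $(\nu_0+\nu')/2$ and $\nu_1$ have the same marginals. Hence $t^*\ge1/2$, and Theorem 3 applies.

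Suppose that $\gamma>1/3$, and define
$$F(p)=\frac12\Big\{1+C_N\Big(\frac{1+\gamma-2p}{1-\gamma}\Big)\Big\}.$$
This polynomial takes values in $[0,1]$ on $[\gamma,1]$, and is decreasing and at least $1$ on $[0,\gamma]$. It has degree $N$, so $F(p_A)+F(1-p_B)$ is the expectation of a function of $Z$.

On $\Theta_{+1}$ both $p_A$ and $1-p_B$ are at least $\gamma$, so this expectation lies in $[0,2]$. On $\Theta_{-1}$ one of them is at most $(1-\gamma)/2$, so the expectation is at least $F\{(1-\gamma)/2\}$. Any masking with $s=+1$ therefore satisfies $tF\{(1-\gamma)/2\}\le2$, and the case $s=-1$ is symmetric. Thus
$$t^*\le\frac4{1+C_N(2\gamma/(1-\gamma))}.$$
The upper bound in Theorem 3, which does not use (H), gives the claim. The decay is geometric because $2\gamma/(1-\gamma)>1$. ∎
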